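# VARIATIONAL INEQUALITY PROBLEMS OVER PRODUCT SETS IN HILBERT SPACES: THE LINEAR COUPLINGS THAT GUARANTEE EXISTENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In infinite dimension, monotonicity and continuity of the component operators of a variational inequality over a product set do not ensure existence: some hypothesis must link the components. We determine this hypothesis when the spaces are separable Hilbert spaces, the link is a fixed bounded linear operator, and each player has an arbitrary bounded closed convex set and an arbitrary convex cost with Lipschitz gradient. Solutions exist for all strongly convex costs if and only if no coalition of players violates monotonicity along a weakly null sequence. For approximate solutions there is exactly one further mechanism, provided that each off-diagonal block is zero or has infinite rank. A strongly connected group of players may instead form a weighted zero-sum game between two teams, as long as no chain of noncompact blocks joins a violating coalition of one team to a violating coalition of the other. The proof rests on a construction of independent interest: a smooth functional on $\ell^2\times\ell^2$, with Lipschitz gradient and equal to $\frac12(\|x\|^2-\|y\|^2)$ outside a ball, that has no Palais–Smale sequence.

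**Key words.** variational inequality, product sets, Nash equilibrium, approximate solutions, saddle point theorem, strongly indefinite functional

**AMS subject classifications.** 49J40, 47H05, 58E05, 91A10

## 1. Introduction

Variational inequalities over product sets are the common form of Nash games and of many network and market equilibria. Each player $i$ has a convex set $C_i$ and a component operator $T_i(\cdot,x_{-i})$, and one looks for a point at which all the component inequalities hold together. In finite dimension, continuity gives a solution on bounded closed convex sets. In infinite dimension it does not, since even a Lipschitz self-map of the Hilbert ball may have no approximate fixed point [4, 12].

The classical remedy is an assumption on the product operator. It may be monotonicity after weighting the players [9, 15, 16], or pseudomonotonicity in the sense of Brezis [6, 8]. Aussel, Cao Van, and Salas [2] moved the monotonicity assumptions to the components. For constraint sets with nonempty interior, they proved existence with quasi-monotone and locally upper sign-continuous component operators. One joint hypothesis remains in their results, namely weak net-lower sign-continuity. For bilinear interactions, requiring it for all private data forces the interactions to be compact (Remark 2.2). This leaves out zero-sum games with a noncompact payoff operator, which do have solutions. It is thus natural to ask what really has to link the components.

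In this work, we answer this question for linear couplings between separable Hilbert spaces. We fix a block operator $A=(A_{ij})$ and ask for existence whatever the players' bounded closed convex sets and smooth convex costs may be. The answer uses the notion of an *unstable coalition*, a set of players who can all violate monotonicity along one weakly null sequence.

- Solutions exist for all strongly convex costs exactly when there is no unstable coalition. This is a form of Rosen's weighted monotonicity modulo compact operators, and it also gives existence for quasi-variational inequalities with weakly Mosco continuous constraints (Theorem 2.4).
- Suppose that each off-diagonal block is zero or has infinite rank. Then approximate solutions always exist exactly when every strongly connected group of players satisfies one of two conditions. Either it has no unstable coalition, or it is a weighted two-team zero-sum game in which the unstable coalitions of opposite teams are not joined by noncompact blocks (Theorem 2.5).

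The closest converse result known to us is due to Ernst and Théra [7]. For one player with a linear cost, they showed that exact solvability on all bounded closed convex sets is equivalent to Brezis pseudomonotonicity.

The main difficulty is the two-team case, which is a question in critical point theory. Let a $C^1$ functional be bounded below on a closed subspace and bounded above on its orthogonal complement. It has a Palais–Smale sequence if one of the two subspaces is finite-dimensional. When both are infinite-dimensional, the standard theorems add a compactness or weak continuity assumption on the derivative [3, 10, 17]. We show that no degree of smoothness can replace such an assumption (Theorem 2.6). To our knowledge, this example is new. It concerns existence, and so differs from the finite-dimensional query lower bounds for min-max problems in [5]. In the other direction, we prove that approximate solutions survive when both teams are unstable but interact compactly.

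Several of our tools have classical sources. The use of a bounded curve of infinite length comes from [4, 12]. Lemma 3.3 is inspired by Wilson's plugs [19], and the flexibility of invariant manifolds of infinite dimension and codimension appears in [1]. Subsection 4.2 uses a variant of Struwe's monotonicity trick [18].

The paper is organized as follows. In section 2 we formulate the problem, state the main results, and give two examples. In section 3 we build the functionals and vector fields without approximate zeros. Section 4 contains the existence results, and section 5 proves that their hypotheses are necessary. Section 6 gathers some final comments.

## 2. Preliminaries and problem formulation

**2.1. Preliminary notions and notation.** All Hilbert spaces are real and separable, and we identify the infinite-dimensional ones with $\ell^2$ when convenient. Weak convergence is denoted by $\rightharpoonup$, and $P_C$ is the metric projection onto $C$. A bounded linear operator $B$ is *coercive* if $\langle Bx,x\rangle\ge c\|x\|^2$ for some $c>0$ and all $x$. For $u=(u_1,u_2)\in\mathbb R^2$ we write $u^\perp=(-u_2,u_1)$.

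We denote by $\mathcal D$ the class of $C^\infty$ maps between Hilbert spaces that have bounded support and are bounded together with their derivatives of every order. Since the squared norm is smooth, $\mathcal D$ contains cutoff functions equal to $1$ on any given ball. A *Palais–Smale sequence* of a functional is a sequence along which it is bounded and its gradient tends to zero.

**2.2. Product-type problems with a linear coupling.** Let $I$ be a finite set of players, let $H_i$ ($i\in I$) be Hilbert spaces, and let $H=\prod_iH_i$. For $S\subseteq I$ we regard $H_S=\prod_{i\in S}H_i$ as a subspace of $H$ and write $x_S$ for the projection of $x$ onto it. A *coupling* is a bounded linear operator $A=(A_{ij})$ on $H$.

*Private data* consist, for each $i$, of a nonempty bounded closed convex set $C_i\subseteq H_i$ and a convex function $\varphi_i:H_i\to\mathbb R$ with Lipschitz gradient. We set $C=\prod_iC_i$ and

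$$T_i(x)=\nabla\varphi_i(x_i)+\sum_{j\in I}A_{ij}x_j,\qquad \operatorname{gap}(x)=\sup_{y\in C}\langle T(x),x-y\rangle\quad(x\in C).$$

The gap is the sum of the nonnegative numbers $\operatorname{gap}_i(x)=\sup_{y_i\in C_i}\langle T_i(x),x_i-y_i\rangle$. It vanishes exactly at the solutions of the Stampacchia variational inequality.

**DEFINITION 2.1.** *The coupling $A$ is*

(i) solvable *if the gap vanishes somewhere on $C$ for all private data with strongly convex $\varphi_i$;*

(ii) approximately solvable *if $\inf_C\operatorname{gap}=0$ for all private data.*

Adding $\varepsilon\|\cdot\|^2$ to the costs shows that (i) implies (ii).

*Remark* 2.2. Let $A_{ii}=0$ for all $i$. The component operators are then monotone and Lipschitz, and we have a game with convex costs $\varphi_i(x_i)+\sum_j\langle A_{ij}x_j,x_i\rangle$. By convexity and smoothness, $\inf_C\operatorname{gap}=0$ holds exactly when $\varepsilon$-Nash equilibria exist for all $\varepsilon>0$.

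By [2, Proposition 3.9], weak net-lower sign-continuity makes the best-reply maps weakly closed. This holds for all private data only if every $A_{ij}$ is compact. Indeed, let $x_j^k\rightharpoonup0$ with $\|A_{ij}x_j^k\|\to1$, let the other rivals play $0$, let $C_i$ be the unit ball, and let $\varphi_i=\langle q,\cdot\rangle$ with $\|q\|=1$. The best replies converge weakly to $-q/\sqrt2$, whereas the best reply to $0$ is $-q$.

**DEFINITION 2.3.** *Let $A$ be a coupling.*

(i) *A nonempty set $S\subseteq I$ is an* unstable coalition *if there is a sequence $v^k\rightharpoonup0$ in $H_S$ with $\limsup_k\langle(Av^k)_i,v_i^k\rangle<0$ for every $i\in S$.*

(ii) *$A$ is* symmetrizable *if there are real numbers $d_i\neq0$ with $d_iA_{ij}=d_jA_{ji}^*$ for all $i,j$. The sets $P=\{i:d_i>0\}$ and $N=\{i:d_i<0\}$, one of which may be empty, are the* teams.

(iii) *The* interaction digraph *has an arc from $i$ to $j\ne i$ if $A_{ij}\neq0$. The* essential graph *has an edge between $i$ and $j\ne i$ if $A_{ij}$ or $A_{ji}$ is not compact.*

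Symmetrizable couplings with an empty team correspond to weighted potential games [13]. We consider the following two conditions.

**(Mon)** There is no unstable coalition.

**(Var)** The coupling is symmetrizable, with teams $P$ and $N$ such that no connected component of the essential graph contains both an unstable coalition included in $P$ and an unstable coalition included in $N$.

Let $K_i:C\rightrightarrows C_i$ have nonempty closed convex values. We call it *weakly Mosco continuous* if, whenever $x^k\rightharpoonup x$ in $C$, every point of $K_i(x)$ is a norm limit of points $y^k\in K_i(x^k)$, and every weak cluster point of a sequence $y^k\in K_i(x^k)$ lies in $K_i(x)$.

**THEOREM 2.4.** *For any coupling $A$, the following are equivalent:*

(i) *$A$ satisfies* (Mon);

(ii) *for each $\varepsilon>0$ there is $\Lambda=\operatorname{diag}(\lambda_i\,\mathrm{Id})$, with all $\lambda_i>0$, such that $\Lambda(A+\varepsilon\,\mathrm{Id})$ is the sum of a coercive operator and a compact operator;*

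(iii) *for all private data with strongly convex $\varphi_i$, and all weakly Mosco continuous $K_i$, there is $x\in K(x):=\prod_iK_i(x)$ with $\langle T(x),y-x\rangle\ge0$ for all $y\in K(x)$;*

(iv) *$A$ is solvable.*

Our main result is the following.

**THEOREM 2.5.** *Let $A$ be a coupling.*

(a) *Suppose that, for each strongly connected component $S$ of the interaction digraph, the coupling $(A_{ij})_{i,j\in S}$ satisfies* (Mon) *or* (Var). *Then $A$ is approximately solvable.*

(b) *If each block $A_{ij}$ with $i\neq j$ is zero or has infinite rank, the converse holds.*

The restriction on the essential graph in (Var) comes from the next theorem. Put $W=\ell^2\times\ell^2$ and $Q(x,y)=\frac12(\|x\|^2-\|y\|^2)$.

**THEOREM 2.6.** *There is a function $h:W\to\mathbb R$ in $\mathcal D$ such that*

$$\inf_{w\in W}\|\nabla(Q+h)(w)\|>0.$$

*Thus $Q+h$ is bounded below on $\ell^2\times\{0\}$, is bounded above on $\{0\}\times\ell^2$, and has no Palais–Smale sequence.*

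For two players, no rank assumption is needed.

**COROLLARY 2.7.** *Let $I=\{1,2\}$ and $A_{11}=A_{22}=0$. Then $A$ is approximately solvable if and only if at least one of the following holds:*

(a) *$\lambda_1A_{12}+\lambda_2A_{21}^*$ is compact for some $(\lambda_1,\lambda_2)\in\mathbb R^2_+\setminus\{0\}$;*

(b) *$A_{21}^*=\lambda A_{12}$ for some $\lambda>0$.*

*Example* 1. Take $H_1=H_2=\ell^2$, $A_{11}=A_{22}=0$, $A_{12}=\mathrm{Id}$, and an operator $B$ of rank one. If $A_{21}=-\mathrm{Id}+B$, a perturbed zero-sum game, then $A$ is solvable. If $A_{21}=\mathrm{Id}+B$, a perturbed potential game, then for some private data and some $\varepsilon>0$ there is no $\varepsilon$-Nash equilibrium.

*Example* 2. Take four players on $\ell^2$ with $A_{12}=A_{21}=A_{34}=A_{43}=\mathrm{Id}$, $A_{13}=B$, $A_{31}=-B^*$, and all other blocks zero. This coupling is symmetrizable with teams $\{1,2\}$ and $\{3,4\}$. Each team is unstable, as one sees by letting its members play $e_k$ and $-e_k$. Hence $A$ is never solvable, and it is approximately solvable if and only if $B$ is compact.

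## 3. Vector fields and functionals without approximate zeros

**3.1. An endless staircase.** We first build a function whose critical set runs along curves of infinite length, and an angle that turns along these curves.

**LEMMA 3.1.** *There are $f,g:\ell^2\to\mathbb R$, $U:\ell^2\to\mathbb R^2$, and $\delta,c>0$, with $f-\|\cdot\|^2,\ g,\ U\in\mathcal D$, having the following property. If $\|\nabla f(z)\|\le\delta$, then $|U(z)|=1$ and there is a vector $Y$ with $\|Y\|\le c$ and*

$$Df(z)Y\ge0,\qquad DU(z)Y=U(z)^\perp,\qquad Dg(z)Y>0.\tag{3.1}$$

*Proof. Step 1: A curve and its tube.* We work in $L^2(\mathbb R)$. Let $\sigma_0\ge0$ be a smooth function of norm one with support $[0,1]$, and put $\sigma(t)=\sigma_0(\cdot-t)$. Let $\rho$ be smooth, odd, and nondecreasing, with $\rho(t)=t$ near $0$ and $\rho(t)=1$ for $t\ge1$. The curve $\gamma=\rho\sigma$ has bounded derivatives of all orders, and

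$$\gamma(0)=0,\qquad\|\gamma\|=|\rho|\le1,\qquad\langle\gamma,\gamma'\rangle=\rho\rho',\qquad\inf\|\gamma'\|^2=\inf\big(\rho'^2+\rho^2\|\sigma_0'\|^2\big)>0.$$

Comparing supports shows that $\gamma$ is injective. Moreover, $|s-t|\to0$ uniformly as $\|\gamma(s)-\gamma(t)\|\to0$. For $|s|,|t|\le2$ this follows from compactness. If $|t|\ge2$, then $\|\gamma(s)-\gamma(t)\|$ is at least $1$ when $|s-t|\ge1$, and equals $\|\sigma(s-t)-\sigma(0)\|$ otherwise.

Let $d(z)$ be the distance from $z$ to the curve, and let $\Omega=\{z:d(z)<r\}$ with $r\le1$ small. For $z\in\Omega$, the set $\{t:\|z-\gamma(t)\|<r\}$ has uniformly small diameter. So on its closed convex hull we have $|\langle z-\gamma,\gamma''\rangle|\le\frac12\|\gamma'\|^2$, and $t\mapsto\|z-\gamma(t)\|^2$ is uniformly strongly convex there. Hence this function has a unique global minimizer $\tau=\tau(z)$. By the implicit function theorem, $\tau$ is smooth on $\Omega$ with bounded derivatives of all positive orders. With $\nu=z-\gamma(\tau)$,

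$$\nu\perp\gamma'(\tau),\qquad\nabla(d^2)=2\nu,\qquad D\tau(z)\gamma'(\tau)=\frac{\|\gamma'(\tau)\|^2}{\|\gamma'(\tau)\|^2-\langle\nu,\gamma''(\tau)\rangle}\ge\frac23.$$

*Step 2: The function $f$.* Let $\vartheta$ be smooth, with $\vartheta=0$ on $(-\infty,0]$, $0\le\vartheta'\le1$, and $\vartheta'=1$ on $[1,\infty)$. Put $\kappa=24/r^2$ and $\delta=\kappa^{-1/2}$. Define

$$f(z)=\|z\|^2-\vartheta\big(\|z\|^2+2-\kappa d(z)^2\big)\quad\text{on }\Omega,\qquad f(z)=\|z\|^2\quad\text{elsewhere}.$$

Since $\|z\|\le2$ on $\Omega$, we have $f=\|\cdot\|^2$ wherever $d\ge r/2$. Thus $f-\|\cdot\|^2\in\mathcal D$. At such points $\|\nabla f(z)\|=2\|z\|\ge2d(z)\geq r>\delta$. On $\Omega$, writing $\lambda=\vartheta'(\|z\|^2+2-\kappa d^2)\in[0,1]$,

$$\tfrac12\nabla f(z)=(1-\lambda)\gamma(\tau)+(1-\lambda+\lambda\kappa)\nu.\tag{3.2}$$

Let $\|\nabla f(z)\|\le\delta$, so that $d(z)<r/2$. There are two cases.

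1. If $\lambda=1$, then $\kappa d\le\delta/2$, and so $\kappa d^2<1/2$.
2. If $\lambda<1$, then $\kappa d^2>1$, that is, $d>\delta$. By (3.2), $|\rho(\tau)|\ge d-\delta/2>\delta/2$.

*Step 3: The maps $U$ and $g$.* Choose smooth functions $\chi_1,\chi_2,\chi_3$ such that

- $\chi_1=0$ on $(-\infty,\frac12]$ and $\chi_1=1$ on $[1,\infty)$;
- $\chi_2=1$ on $(-\infty,-\frac\delta2]$ and $\chi_2=0$ on $[0,\infty)$;
- $\chi_3=1$ on $(-\infty,\frac{r^2}4]$ and $\chi_3=0$ on $[\frac{r^2}2,\infty)$.

On $\Omega$ put

$$s=1-2\chi_1(\kappa d^2)\chi_2(\rho(\tau)),\qquad U=\chi_3(d^2)(\cos\tau,\ s\sin\tau),\qquad g=\chi_3(d^2)\,s\arctan\tau,$$

and extend $U$ and $g$ by zero. Both belong to $\mathcal D$.

Near a point $z$ with $\|\nabla f(z)\|\le\delta$, the function $s$ is constant. It equals $1$ in case 1 and $\operatorname{sign}\tau$ in case 2. Thus $U=(\cos s\tau,\sin s\tau)$ and $g=\arctan(s\tau)$ near $z$. Take $Y=s\gamma'(\tau)/(D\tau(z)\gamma'(\tau))$. Then $D(s\tau)(z)Y=1$, which gives the last two relations in (3.1). By (3.2), $Df(z)Y$ is a positive multiple of $(1-\lambda)s\rho(\tau)\rho'(\tau)$, which is nonnegative in both cases. □

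**COROLLARY 3.2.** *For small $\eta>0$,*

(a) *$\inf_z\|\nabla f(z)+\eta\,DU(z)^*U(z)^\perp\|>0$;*

(b) *$\nabla f+\eta\nabla g$ has no zero.*

*Proof.* Take $\eta$ so small that both perturbations of $\nabla f$ have norm at most $\delta/2$. This settles the points where $\|\nabla f\|>\delta$. At the other points, the inner product with $Y$ is at least $\eta$ in (a) and is positive in (b). □

**3.2. A saddle without Palais–Smale sequences.** The field in Corollary 3.2(a) is a smooth form of the examples in [4, 12], but it is not a gradient, because of the term that pushes along the angle of $U$. We now imitate this term by a periodic family of functions whose critical values always rise.

**LEMMA 3.3.** *There are $\beta>0$ and a smooth function $m:\mathbb R\times W\to\mathbb R$ with the following properties. It is $2\pi$-periodic in the first variable $\theta$, is bounded together with all its derivatives, and vanishes for large $\|w\|$. The function $G(\theta,w)=Q(w)+m(\theta,w)$ satisfies*

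$$\|\nabla_wG(\theta,w)\|\le\beta\ \Longrightarrow\ \partial_\theta G(\theta,w)\ge\beta.\tag{3.3}$$

*Proof.* Write $w=(x,y)$ and $\Gamma w=\nabla Q(w)=(x,-y)$.

*Step 1: Moving $\ell^2\times\{0\}$ away from $\{0\}\times\ell^2$.* Half of the field in Corollary 3.2(a) has the form $\mathrm{Id}+\zeta$ with $\zeta\in\mathcal D$. Thus $\|x+\zeta(x)\|\ge a$ for all $x$, for some $a\in(0,1]$. Put $R_0=1+\sup\|\zeta\|$. Let $\chi\in\mathcal D$ take values in $[0,1]$ and equal $1$ where $\|x\|,\|y\|\le2R_0$. Let $\alpha_1,\alpha_2\ge0$ be smooth functions of integral one, supported in $(0,\frac12)$ and $(\frac12,1)$, respectively. Let $\psi_t$ be the flow, starting at time $0$, of

$$Z(t,w)=\alpha_1(t)\chi(w)\,(0,x)+\alpha_2(t)\chi(w)\,(\zeta(y),0).$$

If $\|x\|\le R_0$, then $\psi_1(x,0)=(x+\zeta(x),x)$. In general, the flow moves the first component by at most $\sup\|\zeta\|$. So the first component of $\psi_1(x,0)$ has norm at least $a$ for every $x$. If $\ell$ is a Lipschitz constant of $\psi_1$, we obtain

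$$\|\text{first component of }\psi_1(x,y)\|\ge a-\ell\|y\|.\tag{3.4}$$

*Step 2: A periodic flow that traps no trajectory.* For $p\ge1$, define

$$V(t,w)=\Gamma w+e^{t\Gamma}Z(t,e^{-t\Gamma}w)\qquad(0\le t\le p),$$

and extend it $p$-periodically. This field is smooth and globally Lipschitz. Its trajectories $u(t)=(x(t),y(t))$ satisfy

$$u(jp+t)=e^{t\Gamma}\psi_t(u(jp))\qquad(j\in\mathbb Z,\ 0\le t\le p).$$

Since $Z=0$ for $t\ge1$, there is $R>0$, independent of $p$, such that $V(t,w)=\Gamma w$ outside the box $B=\{\|x\|\le R,\ \|y\|\le R\}$.

If $\|x(t)\|>R$, the same holds at all later times. If $\|y(t)\|>R$, the same holds at all earlier times. Hence the times that a trajectory spends in $B$ form an interval.

Suppose that this interval contains $[(j-1)p,(j+1)p]$. The flow is linear on $[(j-1)p+1,jp]$, so $\|y(jp)\|\le Re^{1-p}$. By (3.4),

$$R\ge\|x((j+1)p)\|\ge e^p\big(a-\ell Re^{1-p}\big)=ae^p-\ell Re.$$

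Fix $p$ so large that this is false. Then every trajectory spends a time at most $3p$ in $B$.

*Step 3: Averaging.* Along a trajectory, $\frac{d}{dt}Q(u)=\|u\|^2\ge R^2$ outside $B$, and this derivative is bounded on $B$. So there is $t_0>0$ such that $Q(u(\theta+t_0))-Q(u(\theta-t_0))\ge1$ for all trajectories and all $\theta$. Define

$$G(\theta,w)=\frac1{\sinh2t_0}\int_{\theta-t_0}^{\theta+t_0}Q(u(t))\,dt,\qquad\text{where }u(\theta)=w.$$

This function is $p$-periodic in $\theta$ and smooth, with derivatives bounded for bounded $w$. Differentiating along a trajectory gives

$$\partial_\theta G+\langle\nabla_wG,V\rangle\ge1/\sinh2t_0.\tag{3.5}$$

If $\|w\|>2Re^{t_0}$, then $u(t)=e^{(t-\theta)\Gamma}w$ on the whole interval of integration. Since $\int_{-t_0}^{t_0}e^{\pm2t}dt=\sinh2t_0$, we get $G(\theta,w)=Q(w)$ there. In particular, $w$ and $V(\theta,w)$ are bounded on the set where $\|\nabla_wG\|\le1$. So (3.5) gives (3.3) for small $\beta$. It remains to rescale $\theta$ and, if necessary, decrease $\beta$. □

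*Proof of Theorem* 2.6. Let $\chi_0$ be smooth, supported in $[\frac12,2]$, and equal to $1$ near $1$. For $u\in\mathbb R^2$, put $\omega(u,w)=\chi_0(|u|)\,m(\arg u,w)$. Since $\omega(0,\cdot)=0$, the function $(z,w)\mapsto\omega(U(z),w)$ belongs to $\mathcal D$. Define

$$L(z,w)=f(z)+\eta\,\big[Q(w)+\omega(U(z),w)\big],$$

with $\eta>0$ so small that $\|\nabla_zL-\nabla f\|\le\delta/2$ everywhere.

Suppose that $\|\nabla L(z,w)\|\le\min\{\delta/2,\eta\beta\}$. Then $\|\nabla f(z)\|\le\delta$, so $|U(z)|=1$ and Lemma 3.1 provides a vector $Y$. With $\theta=\arg U(z)$, we have $\nabla_wL=\eta\nabla_wG(\theta,w)$, so $\partial_\theta G(\theta,w)\ge\beta$ by (3.3). By (3.1),

$$c\,\|\nabla L(z,w)\|\ge D_zL(z,w)Y=Df(z)Y+\eta\,\partial_\theta G(\theta,w)\ge\eta\beta.$$

Hence $\inf\|\nabla L\|>0$. Finally, $L$ differs from $\|z\|^2+\frac\eta2(\|x\|^2-\|y\|^2)$ by an element of $\mathcal D$. A linear isomorphism turns this quadratic form into $Q$. □

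**3.3. Two model couplings.** Suppose that some admissible costs give $\inf_H\|T\|>0$ and $\inf_H\langle T(x),x\rangle>-\infty$. Then $A$ is not approximately solvable. Indeed, if each $C_i$ is the ball of radius $R$ about $0$, then

$$\operatorname{gap}(x)=\langle T(x),x\rangle+R\sum_i\|T_i(x)\|,$$

and this is at least $1$ for large $R$.

**PROPOSITION 3.4.** *The following couplings are not approximately solvable:*

(a) *the one-player coupling $B\oplus(-\mathrm{Id})$ on $\mathbb R^2\times\ell^2$, where $B$ is a nonsymmetric $2\times2$ matrix;*

(b) *the two-player coupling $\begin{pmatrix}-a\,\mathrm{Id}&\mathrm{Id}\\-\mathrm{Id}&-a\,\mathrm{Id}\end{pmatrix}$ on $\ell^2\times\ell^2$, for $a$ large enough.*

*Proof.* (a) Choose $\kappa\ge1$ such that $B+\kappa$ is coercive. Its inverse is not symmetric. After a reflection of $\mathbb R^2$, we may therefore write $(B+\kappa)^{-1}u=B_0u-\mu u^\perp$, with $B_0$ symmetric and $\mu>0$. Let $\eta$ be as in Corollary 3.2, put $\tilde U=(\eta/\mu)^{1/2}U$, and take $b:\mathbb R^2\to\mathbb R^2$ in $\mathcal D$ with $b(u)=u$ for $|u|\le1$. For small $\varepsilon>0$, the function

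$$\varphi(u,z)=\tfrac\kappa2|u|^2+\tfrac12\|z\|^2+\varepsilon^2\Big(f(z)+\tfrac12\langle B_0\tilde U(z),\tilde U(z)\rangle\Big)-\varepsilon\langle b(u),\tilde U(z)\rangle$$

is convex with Lipschitz gradient. The two parts of $T$ are

$$T_u=(B+\kappa)u-\varepsilon Db(u)^*\tilde U,\qquad T_z=\varepsilon^2\big(\nabla f+D\tilde U^*B_0\tilde U\big)-\varepsilon D\tilde U^*b(u).$$

They differ from $(B+\kappa)u$ and $2\varepsilon^2z$ by bounded maps, so $\langle T(x),x\rangle$ is bounded below. If $\varepsilon$ and $|T_u|$ are small, then $|u|<1$, and hence $u=(B+\kappa)^{-1}(\varepsilon\tilde U+T_u)$. Substituting,

$$T_z=\varepsilon^2\big(\nabla f+\eta\,DU^*U^\perp\big)-\varepsilon D\tilde U^*(B+\kappa)^{-1}T_u.$$

Corollary 3.2(a) now gives $\inf\|T\|>0$.

(b) Identify each player's space with $W$. Take $h$ from Theorem 2.6, and $\tilde h\in\mathcal D$ equal to $Q$ on the ball of radius $2+\sup\|\nabla h\|$. For large $a$, the costs $\varphi_1=h+\frac a2\|\cdot\|^2$ and $\varphi_2=\tilde h+\frac a2\|\cdot\|^2$ are convex. They give

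$$T_1=\nabla h(x_1)+x_2,\qquad T_2=\nabla\tilde h(x_2)-x_1.$$

Thus $\langle T(x),x\rangle=\langle\nabla h(x_1),x_1\rangle+\langle\nabla\tilde h(x_2),x_2\rangle$ is bounded. If $\|T_1\|\le1$, then $\nabla\tilde h(x_2)=\Gamma x_2$, and therefore $T_1-\Gamma T_2=\nabla(Q+h)(x_1)$. So $\inf\|T\|>0$. □

## 4. Existence results

We call $M\in\mathbb R^{I\times I}$ an *asymptotic matrix* of $A$ if $M_{ij}=\lim_k\langle A_{ij}v_j^k,v_i^k\rangle$ for some sequence $v^k\rightharpoonup0$. Every weakly null sequence has a subsequence along which these limits exist.

**4.1. Couplings without unstable coalitions.** We prove here the implications (i)⇒(ii)⇒(iii)⇒(iv) of Theorem 2.4. The last of them is obtained by taking $K_i\equiv C_i$.

*Proof of* (i)⇒(ii). We may assume that $H$ is infinite-dimensional. Let $\mathcal W\subseteq\mathbb R^I$ be the set of limits of

$$\big(\langle(Av^k)_i,v_i^k\rangle+\varepsilon\|v_i^k\|^2\big)_{i\in I}$$

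along weakly null sequences of unit vectors. A diagonal argument shows that $\mathcal W$ is compact. It is also convex, as are joint essential numerical ranges in general [11]. Indeed, given two such sequences, consider $\sqrt t\,v^k+\sqrt{1-t}\,u^{j(k)}$, with $j(k)$ growing so fast that all cross terms tend to zero.

Suppose that a point of $\mathcal W$ has no positive coordinate. Pass to a subsequence along which each $\|v_i^k\|$ converges, and let $S$ be the set of $i$ for which the limit is positive. Then $v_S^k$ shows that $S$ is unstable, contrary to (i).

So $\mathcal W$ is strictly separated from the nonpositive orthant. There are $\lambda_i\ge0$ with $\min_{w\in\mathcal W}\sum_i\lambda_iw_i>0$, and a small perturbation makes all $\lambda_i$ positive. By Weyl's criterion, the symmetric part of $\Lambda(A+\varepsilon\,\mathrm{Id})$ has its essential spectrum in $(0,\infty)$. Adding an operator of finite rank therefore makes $\Lambda(A+\varepsilon\,\mathrm{Id})$ coercive. □

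*Proof of* (ii)⇒(iii). This argument is classical; compare [8, 14]. Choose $\varepsilon$ so that each $\varphi_i-\frac\varepsilon2\|\cdot\|^2$ is convex. By (ii), $\Lambda T=F+B$, where $F$ is Lipschitz and strongly monotone with some modulus $c>0$, and $B$ is linear and compact. For $x\in C$, let $\Phi(x)$ be the unique solution of the variational inequality for $F(\cdot)+Bx$ on $K(x)$.

Let $x^k\rightharpoonup x$, and put $y^k=\Phi(x^k)$ and $y=\Phi(x)$. Choose $z^k\in K(x^k)$ with $z^k\to y$. Then

$$c\|y^k-y\|^2\le\langle F(y^k)+Bx^k,z^k-y\rangle-\langle F(y)+Bx,y^k-y\rangle-\langle B(x^k-x),y^k-y\rangle.$$

The first and third inner products tend to zero. The second has nonnegative lower limit, because the weak cluster points of $(y^k)$ lie in $K(x)$. Hence $y^k\to y$.

So $\Phi$ is a weakly continuous self-map of the weakly compact metrizable convex set $C$, and it has a fixed point by the Schauder–Tychonoff theorem. Since $K(x)$ is a product, the inequalities for $\Lambda T$ and for $T$ are equivalent. □

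**4.2. Two-team couplings.** Under (Var) there may be infinitely many bad directions in both teams. We release the directions of one team while we freeze those of the other, and we find a moment at which neither constraint is felt.

**PROPOSITION 4.1.** *A coupling that satisfies* (Var) *is approximately solvable.*

*Proof.* Multiplying row $i$ and $\varphi_i$ by $|d_i|$, we may assume that $d_i=\pm1$. Put $D=\operatorname{diag}(d_i\,\mathrm{Id})$, so that $DA$ is self-adjoint. Fix private data.

*Step 1: Removing the constraints.* For $\varepsilon\in(0,1]$ and large $\kappa$, put

$$\psi_i=\varphi_i+\tfrac\varepsilon2\|\cdot\|^2+\tfrac\kappa2\operatorname{dist}(\cdot,C_i)^2,\qquad F(x)=T(x)+\varepsilon x+\kappa(x-P_Cx).$$

Suppose that $\|F(x)\|\le\varepsilon$, and let $\bar x=P_Cx$. Since $T$ is Lipschitz and is bounded on $C$, we have $\|x-\bar x\|=O(1/\kappa)$. Therefore

$$\|T(\bar x)+\kappa(x-\bar x)\|=O(\varepsilon+1/\kappa).$$

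As $x-\bar x$ is normal to $C$ at $\bar x$, it follows that $\operatorname{gap}(\bar x)=O(\varepsilon+1/\kappa)$. So it suffices to prove that $\inf\|F\|=0$ for fixed $\varepsilon$ and $\kappa\ge\|A\|+2$.

The function $L(x)=\frac12\langle DAx,x\rangle+\sum_id_i\psi_i(x_i)$ has gradient $DF$. By the choice of $\kappa$, there are $R,b>0$ such that

$$\langle F(x),x\rangle\ge\|x\|^2-R^2\ \text{ on }H,\qquad L\ge-b\ \text{ on }H_P,\qquad L\le b\ \text{ on }H_N,\tag{4.1}$$

and $L(x)\to-\infty$ as $\|x\|\to\infty$ in $H_N$.

*Step 2: The stable players.* Let $I^+$ be the union of the components of the essential graph that contain no unstable coalition included in $N$, and let $I^-=I\setminus I^+$. The blocks between $I^+$ and $I^-$ are compact. Put

$$S^+=I^+\cap P,\qquad S^-=I^-\cap N,\qquad J=I\setminus(S^+\cup S^-).$$

By (Var), the part of $J$ in any one component lies in a single team and contains no unstable coalition. We claim that

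$$\liminf_k\langle Au^k,u^k\rangle\ge0\qquad\text{whenever }u^k\rightharpoonup0\text{ in }H_J.\tag{4.2}$$

The blocks between different components are compact, so we may assume that the sequence is supported in one component. If (4.2) fails, a subsequence generates a symmetric asymptotic matrix $M$ whose entries have a negative sum. Then $M$ has an eigenvector $\mu$ with an eigenvalue $\lambda<0$. For $v_i^k=\mu_iu_i^k$, we get $\langle(Av^k)_i,v_i^k\rangle\to\lambda\mu_i^2$. So $\{i:\mu_i\ne0\}$ is unstable, a contradiction.

*Step 3: Two chains of subspaces.* Put $c_1=1+2\operatorname{Lip}(F)(1+\|A\|/\varepsilon)$, and fix $\delta>0$. We claim that, for either sign, every finite-dimensional subspace $E\subseteq H_{S^\pm}$ lies in a finite-dimensional subspace $E'\subseteq H_{S^\pm}$ such that

$$\|x\|\le R,\quad F_J(x)=0,\quad\operatorname{dist}(x_{S^\pm},E)\le\delta\quad\Longrightarrow\quad\operatorname{dist}(F_{S^\pm}(x),E')\le c_1\delta.\tag{4.3}$$

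We treat the sign $+$, the other being identical, and write $J^+=J\cap I^+$. Let $(x^k)$ be a weakly convergent sequence satisfying the left side of (4.3), and put $u^k=x^{k+1}-x^k$. Then $u^k\rightharpoonup0$, and $\limsup\|u^k_{S^+}\|\le2\delta$ because $E$ is finite-dimensional.

Pair the identity $F_{J^+}(x^{k+1})-F_{J^+}(x^k)=0$ with $u^k_{J^+}$. Using (4.2), the strong convexity of the $\psi_j$, and the compactness of the blocks between $I^+$ and $I^-$, we obtain

$$\varepsilon\|u^k_{J^+}\|^2\le\|A\|\,\|u^k_{S^+}\|\,\|u^k_{J^+}\|+o(1).$$

Hence $\limsup\|u^k_{J^+}\|\le2\delta\|A\|/\varepsilon$. The map $F_{S^+}$ depends on $x_{I^-}$ only through a compact linear operator, so

$$\limsup_k\|F_{S^+}(x^{k+1})-F_{S^+}(x^k)\|<c_1\delta.$$

Thus the values $F_{S^+}(x)$, for $x$ satisfying the left side of (4.3), contain no infinite $c_1\delta$-separated set. Adding a maximal such set to $E$ and taking the span proves the claim.

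Define $E_0^\pm=\{0\}$ and $E^\pm_{l+1}=(E_l^\pm)'$. Choose an integer $m>4b/\delta^2$.

*Step 4: A monotone family of functionals.* For $t\in[0,m]$, put

$$\pi_t^\pm(x)=\frac12\sum_{l=0}^{m-1}(l+1-t)_+\operatorname{dist}(x_{S^\pm},E_l^\pm)^2,\qquad L_t=L+\pi_t^+-\pi_{m-t}^-.$$

For $0\le l<m$, write $l^+=l$ and $l^-=m-1-l$. When $l<t<l+1$,

$$\partial_tL_t(x)\le-\tfrac12\operatorname{dist}(x_{S^+},E^+_{l^+})^2-\tfrac12\operatorname{dist}(x_{S^-},E^-_{l^-})^2.\tag{4.4}$$

Let $Z_J$ be a product of finite-dimensional subspaces of the $H_j$, $j\in J$, and let $Z=E_m^+\times E_m^-\times Z_J$. The gradient of $L_t|_Z$ is $DP_Z(F+\nabla\pi_t^++\nabla\pi^-_{m-t})$. By (4.1), its zeros have norm at most $R$, and its norm tends to infinity with $\|x\|$, uniformly in $t$.

We claim that there are $l$, $t\in[l,l+1]$, and a critical point $x$ of $L_t|_Z$ such that

$$\operatorname{dist}(x_{S^+},E^+_{l^+})\le\delta\qquad\text{and}\qquad\operatorname{dist}(x_{S^-},E^-_{l^-})\le\delta.\tag{4.5}$$

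Otherwise, by compactness, there is $\mu>0$ such that $\|\nabla(L_t|_Z)(x)\|\ge\mu$ whenever $t\in[l,l+1]$ and (4.5) holds. Let $\Psi_t$ be the flow on $Z$ of the globally Lipschitz field $-\frac{\delta^2}{2\mu^2}\nabla(L_t|_Z)$, starting at time $0$. By (4.4),

$$L_t(\Psi_t(x))\le L_0(x)-t\delta^2/2.\tag{4.6}$$

We have $L_0\le L\le b$ on $Z\cap H_N$, and $L_t\ge L\ge-b$ on $Z\cap H_P$. Let $B$ be a ball about $0$ in $Z\cap H_N$ on whose boundary $L<-b$. By (4.6), $\Psi_t(\partial B)$ never meets $H_P$. The homotopy $x\mapsto(\Psi_t(x))_N$ thus has no zero on $\partial B$, and it starts at the identity. By the Brouwer degree, $\Psi_m(x)\in H_P$ for some $x\in B$. (If $Z\cap H_N=\{0\}$, take $x=0$.) Then (4.6) gives $-b\le b-m\delta^2/2$, which contradicts the choice of $m$.

*Step 5: Passing to the limit.* Apply Step 4 to an increasing sequence $Z_J^k$ whose union is dense in $H_J$. Along a subsequence, $l$ is constant, $t_k\to t$, and the critical points $x^k$ converge weakly to some $x$. Their $S^\pm$-components converge in norm, since they stay in $E_m^\pm$.

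The vector $F_J(x^k)$ is bounded and orthogonal to $Z_J^k$. Hence $\langle F_J(x^k)-F_J(x),x_J^k-x_J\rangle\to0$. By (4.2) and strong convexity, $x^k\to x$ in norm. Consequently $\|x\|\le R$, $F_J(x)=0$, (4.5) holds, and

$$P_{E_m^\pm}\big(F_{S^\pm}(x)+\nabla\pi^\pm_{t^\pm}(x)\big)=0,\qquad t^+=t,\quad t^-=m-t.$$

Project this identity onto $E^\pm_{l^\pm+1}$. Since $t^\pm\in[l^\pm,l^\pm+1]$, the terms of $\nabla\pi^\pm_{t^\pm}(x)$ with index below $l^\pm$ vanish. Those with index above $l^\pm$ are orthogonal to $E^\pm_{l^\pm+1}$. The remaining term has norm at most $\delta$ by (4.5). So the projection of $F_{S^\pm}(x)$ onto $E^\pm_{l^\pm+1}$ has norm at most $\delta$. By (4.3), its orthogonal part has norm at most $c_1\delta$.

Thus $\|F(x)\|\le2(1+c_1)\delta$. As $c_1$ does not depend on $\delta$, the proof is complete. □

*Proof of Theorem* 2.5(a). By subsection 4.1 and Proposition 4.1, the coupling of each strongly connected component is approximately solvable. Order the components so that each depends only on itself and on earlier ones. Solve them approximately in that order, absorbing the strategies already chosen into the costs as linear terms. □

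## 5. Necessity of the conditions

**5.1. Operations on couplings.** We reduce a coupling that violates our conditions to one of the models of Proposition 3.4.

**LEMMA 5.1.** *Each of the following operations preserves both solvability and approximate solvability.*

(a) Restriction and splitting. *Let $I'$ be a finite set, let $o:I'\to I$, and let $V_l:H_l'\to H_{o(l)}$ be bounded operators. Assume that for each $i$ the map $V^{(i)}:u\mapsto\sum_{o(l)=i}V_lu_l$ is bounded below. Replace $A$ by $(V_l^*A_{o(l)o(l')}V_{l'})_{l,l'\in I'}$.*

(b) *Multiply a row by a positive number, or add $t\,\mathrm{Id}$ with $t\ge0$ to a diagonal block.*

(c) Elimination. *Let $t>0$ be such that $B=A_{jj}+t\,\mathrm{Id}$ is coercive. Replace $A$ by $(A_{il}-A_{ij}B^{-1}A_{jl})_{i,l\ne j}$.*

*Moreover, a norm limit of approximately solvable couplings on the same spaces is approximately solvable.*

*Proof.* (a) Given data $(C_l',\varphi_l')$, put $C_i=V^{(i)}(\prod_{o(l)=i}C_l')$. For $w$ orthogonal to the closed range of $V^{(i)}$, put

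$$\varphi_i(V^{(i)}u+w)=\sum_{o(l)=i}\varphi_l'(u_l)+\|w\|^2.$$

These are private data for $A$, strongly convex if the given ones are. The two gaps agree at corresponding points.

(b) Rescale $\varphi_i$, or add $\frac t2\|\cdot\|^2$ to it.

(c) Given data for the players other than $j$, put $\varphi_j=\frac t2\|\cdot\|^2$. Let $C_j$ be a ball containing $\bar x_j=-B^{-1}\sum_{l\ne j}A_{jl}x_l$ for all feasible $x_{-j}$. Then

$$\operatorname{gap}_j(x)\ge\langle B(x_j-\bar x_j),x_j-\bar x_j\rangle\geq c\|x_j-\bar x_j\|^2$$

for some $c>0$. So the gap of the new coupling at $x_{-j}$ is at most $\operatorname{gap}(x)+O(\operatorname{gap}(x)^{1/2})$.

Finally, on a bounded set $C$ the gap depends continuously on $A$, uniformly in $x$. □

For couplings $A,A'$ with the same players, $A\oplus A'$ acts on the spaces $H_i\times H_i'$. The *support* of a matrix $M\in\mathbb R^{I\times I}$ is the set of $i$ whose row or column is nonzero. We write $\widehat M$ for the coupling $(M_{ij}\,\mathrm{Id})$, in which player $i$ has the space $\ell^2$ if $i$ is in the support and $\{0\}$ otherwise. We write $N_i$ for $\widehat M$ when the only nonzero entry of $M$ is $M_{ii}=-1$. For a product $E=\prod_iE_i$ of finite-dimensional subspaces, $A^E=P_EA|_E$ is the compression of $A$ to $E$.

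**LEMMA 5.2.** *If $M^1,\dots,M^q$ are asymptotic matrices of $A$, then $A^E\oplus\widehat{M^1}\oplus\dots\oplus\widehat{M^q}$ is a norm limit of couplings obtained from $A$ by Lemma* 5.1(a).

*Proof.* Let $(v^{r,k})_k$ generate $M^r$. For $i$ in the support of $M^r$, the norms $\|v_i^{r,k}\|$ are bounded and eventually bounded away from zero. Fix orthonormal bases of the $E_i$, and fix $\eta>0$.

Enumerate the pairs $(r,s)\in\{1,\dots,q\}\times\mathbb N$ and choose the indices $k(r,s)$ one after another. By weak convergence, we can take them so large that the absolute values of all the following numbers have total sum at most $\eta$:

- the differences $\langle A_{ij}v_j^{r,k(r,s)},v_i^{r,k(r,s)}\rangle-M^r_{ij}$;
- the products $\langle v,v'\rangle$, $\langle Av,v'\rangle$, and $\langle Av',v\rangle$, where $v$ is a component of a chosen vector and $v'$ is a basis vector of some $E_i$ or a component of an earlier chosen vector.

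Let $V_i$ be the identity on $E_i$, and let it send the $s$th basis vector of the $r$th copy of $\ell^2$ to $v_i^{r,k(r,s)}$. Then $V_i^*V_i$ is within $2\eta$ of a bounded diagonal operator whose entries are bounded away from zero. So $V_i$ is bounded, and it is bounded below for small $\eta$. The coupling $(V_i^*A_{ij}V_j)$ is within $2\eta$ of the direct sum. □

An unstable coalition $S$ yields an asymptotic matrix with support $S$ whose rows in $S$ all have negative sums. The next lemma turns such a coalition into one player with a concave direction of infinite dimension.

**LEMMA 5.3.** *Let $M$ have nonempty support $S$, and let $r_i=\sum_jM_{ij}<0$ for all $i\in S$. Then there is $i\in S$ such that, for every coupling $B$ with players $I$, finitely many operations of Lemma* 5.1 *transform $B\oplus\widehat M$ into $B\oplus N_i$.*

*Proof.* We use induction on $|S|$. If $M_{ii}<0$ for some $i$, discard the other copies of $\ell^2$ in $\widehat M$ and rescale the remaining one. This covers $|S|=1$.

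Otherwise, pick $j\in S$ and split off its copy of $\ell^2$ as a separate player. Eliminate that player with $t=-r_j>0$, which is allowed because $M_{jj}\ge0$. The result is $B\oplus\widehat{M'}$, where

$$M'_{il}=M_{il}-\frac{M_{ij}M_{jl}}{M_{jj}+t}\qquad(i,l\ne j).$$

Since $\sum_{l\ne j}M_{jl}=-(M_{jj}+t)$, we have $\sum_{l\ne j}M'_{il}=r_i<0$ for $i\in S\setminus\{j\}$. The induction hypothesis applies. □

We will also use the following computation. Consider a tridiagonal matrix indexed by $0,\dots,m$, with superdiagonal entries $\alpha_s\ne0$ and subdiagonal entries $\beta_s$. Eliminating an interior index $s$, with $t$ large, replaces the two adjacent pairs by a nonzero multiple of $(\alpha_s\alpha_{s+1},\beta_s\beta_{s+1})$. So eliminating all the interior indices leaves a $2\times2$ matrix $B$ with

$$B_{12}\ne0,\qquad B_{21}/B_{12}=\prod_{s=1}^m\beta_s/\alpha_s.\tag{5.1}$$

**5.2. Approximate solutions.**

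*Proof of Theorem* 2.5(b). Let $A$ be approximately solvable. By Lemma 5.1(a), we may assume that the interaction digraph is strongly connected. Suppose that (Mon) fails. We prove (Var).

*Step 1: $A$ is symmetrizable.* By Lemmas 5.1–5.3, there is a player $i_0$ such that $A^E\oplus N_{i_0}$ is approximately solvable for every finite-dimensional product subspace $E$.

A *link* from $i$ to $j$, where $i=j$ is allowed, is a linearly independent pair $(a,b)\in H_i\times H_j$ with $\langle Ab,a\rangle\ne0$. Its *ratio* is $\langle Aa,b\rangle/\langle Ab,a\rangle$. Two links are *separated* if

$$\langle v,v'\rangle=\langle Av,v'\rangle=\langle Av',v\rangle=0$$

for each vector $v$ of the first and each vector $v'$ of the second. A *circuit* is a sequence of pairwise separated links $(a_s,b_s)$ from $i_{s-1}$ to $i_s$, for $1\le s\le m$, with $i_m=i_0$.

We claim that the ratios along a circuit have product $1$. The vectors

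$$u_0=a_1,\qquad u_s=b_s+a_{s+1}\quad(0<s<m),\qquad u_m=b_m$$

are linearly independent, and $u_s\in H_{i_s}$. The matrix $(\langle Au_t,u_s\rangle)_{s,t}$ is tridiagonal, with $\alpha_s=\langle Ab_s,a_s\rangle$ and $\beta_s=\langle Aa_s,b_s\rangle$. Choose $E$ containing all the $u_s$. By Lemma 5.1(a), give the directions $u_0,u_m$ and the copy of $\ell^2$ to one player, and give each other $u_s$ to a player of its own. Eliminating the latter players leaves $B\oplus(-\mathrm{Id})$, with $B$ as in (5.1). By Proposition 3.4(a), $B$ is symmetric, which proves the claim.

Every arc $(i,j)$ carries a link separated from any finitely many given links. Indeed, separation restricts $a$ and $b$ to closed subspaces of finite codimension. The form $\langle A_{ij}b,a\rangle$ cannot vanish on these, because $A_{ij}$ has infinite rank.

By strong connectivity, two links on the same arc $(i,j)$ can therefore be completed to circuits by the same further links. So they have the same ratio $r_{ij}\ne0$. The links are dense in $H_i\times H_j$, and hence $A_{ji}^*=r_{ij}A_{ij}$. In particular, $(j,i)$ is also an arc.

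The product of the $r_{ij}$ along any closed walk through $i_0$ is $1$. We may thus define $1/d_j$ as their product along any walk from $i_0$ to $j$. Then $r_{ij}=d_i/d_j$, and so $d_iA_{ij}=d_jA_{ji}^*$ for all $i\ne j$.

Finally, if some $A_{jj}$ were not self-adjoint, there would be a link from $j$ to $j$ with ratio different from $1$. Completing it to a circuit by links on arcs would contradict the claim.

*Step 2: The condition on the essential graph.* By Lemma 5.1(b), we may assume that $d_i=\pm1$. Suppose that one component of the essential graph contains unstable coalitions $S^+\subseteq P$ and $S^-\subseteq N$. Let $i\in S^+$ and $j\in S^-$ be the players given by Lemma 5.3. Join them by a simple path $i=l_0,\dots,l_m=j$ in the essential graph.

For consecutive vertices $l,l'$, the block $A_{ll'}$ is not compact. Choose $b^k\rightharpoonup0$ in $H_{l'}$ with $\|A_{ll'}b^k\|\to1$. A subsequence of $A_{ll'}b^k+b^k$ generates an asymptotic matrix with support $\{l,l'\}$, whose $(l,l')$ entry is $1$ and whose $(l',l)$ entry is $d_ld_{l'}$. Let $M^1,\dots,M^m$ be these matrices. By Lemmas 5.1–5.3, the coupling

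$$\widehat{M^1}\oplus\dots\oplus\widehat{M^m}\oplus N_i\oplus N_j$$

is approximately solvable.

Each vertex of the path now holds two copies of $\ell^2$. Restrict each interior player to the pairs $(\xi,\xi)$. Restrict $i$ and $j$ to the pairs $(\xi,\sigma\xi)$, where the second entry belongs to $N_i$ or $N_j$ and $\sigma>0$. We obtain a tridiagonal matrix tensored with the identity, whose first and last diagonal entries are lowered by $\sigma^2$. Eliminate the interior players, with parameters independent of $\sigma$. The ratio in (5.1) is $d_id_j=-1$, so the result is

$$\begin{pmatrix}(\mu-\sigma^2)\,\mathrm{Id}&\alpha\,\mathrm{Id}\\-\alpha\,\mathrm{Id}&(\mu'-\sigma^2)\,\mathrm{Id}\end{pmatrix},$$

with $\alpha\ne0$, $\mu$, and $\mu'$ independent of $\sigma$. Divide both rows by $|\alpha|$, and change the sign of one variable if $\alpha<0$. Taking $\sigma$ large and applying Lemma 5.1(b), we reach the coupling of Proposition 3.4(b). This is a contradiction. □

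*Proof of Corollary* 2.7. The only coalition that can be unstable is $\{1,2\}$. The pairs $(M_{12},M_{21})$ arising from asymptotic matrices form a linear subspace of $\mathbb R^2$. Indeed, one can multiply $v_1^k$ by any real number, and one can add two sequences after thinning one of them.

A vector $(\lambda_1,\lambda_2)$ annihilates this subspace exactly when $\lambda_1A_{12}+\lambda_2A_{21}^*$ is compact. The subspace misses the open negative quadrant exactly when it is annihilated by a nonzero nonnegative vector. Hence (Mon) is equivalent to (a), and then $A$ is solvable.

If (a) fails, both blocks are noncompact, and Theorem 2.5 applies with a strongly connected digraph. Weights of opposite signs would give (a), so (Var) reduces to (b). □

**5.3. Exact solutions.**

*Proof of* (iv)⇒(i) *in Theorem* 2.4. Suppose that $A$ is solvable and has an unstable coalition, with associated matrix $M$. By Lemmas 5.1 and 5.2, there are solvable couplings arbitrarily close to $\widehat M$. The operations in Lemma 5.3 apply, with the same parameters, to every coupling near $\widehat M$, and their outcome depends continuously on it. We thus obtain a solvable one-player coupling $A'$ on $\ell^2$ with $\|A'+\mathrm{Id}\|\le\frac12$.

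This coupling is approximately solvable and violates (Mon). By Theorem 2.5(b), it is self-adjoint. Let $\eta$ be as in Corollary 3.2. For small $\varepsilon>0$, the cost

$$\varphi(x)=-\tfrac12\langle A'x,x\rangle+\varepsilon\big(f(x)+\eta g(x)\big)$$

is strongly convex, and it gives $T=\varepsilon(\nabla f+\eta\nabla g)$. This field has no zero, and it equals $2\varepsilon x$ for large $\|x\|$. So the variational inequality on a large ball has no solution, either in the interior or on the boundary. This is a contradiction. □

## 6. Final comments

For linear couplings between separable Hilbert spaces, we have identified the hypothesis that must link the components of a variational inequality over a product set. With strongly convex costs, exact existence rests on weighted monotonicity modulo compact operators. Under the rank assumption of Theorem 2.5(b), approximate existence has one further source, the two-team structure (Var). The two mechanisms react differently to perturbations: (Mon) is unaffected by compact operators, while an operator of rank one can destroy (Var), as in Example 1.

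The rank assumption cannot simply be removed. Let $H_1=\mathbb R\times\ell^2$ with $A_{11}=0\oplus(-\mathrm{Id})$, and let $H_2=\mathbb R^2$ with $A_{22}u=u^\perp$. Let $A_{12}$ and $A_{21}$ be blocks of rank one that involve only the real coordinate of $H_1$. Both (Mon) and (Var) fail. However, after adding $\varepsilon|\cdot|^2$ to $\varphi_2$, the reply of player 2 is a Lipschitz function of that real coordinate. Player 1 then faces a gradient, and Ekeland's principle gives approximate solutions.

We leave open the classification of couplings with nonzero blocks of finite rank between the players. We also leave open the corresponding questions for nonlinear couplings and for reflexive Banach spaces, which would bring the results closer to the quasi-monotone setting of [2].
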